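# Gradient-Memory Anchors for a Moving Minimizer: The Optimal Tracking Error of First-Order Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** A smooth, strongly convex function with condition number $\kappa$ is translated along an unknown path. A method must follow the minimizer while evaluating the current function and its gradient once per step. For large $\kappa$, we determine the smallest dimension-free tracking error up to constant factors. For paths of speed at most $\sigma$, it is of order $\kappa^{2/3}\sigma$. This lies strictly between the known lower bound $\kappa^{1/2}\sigma$ and the error $\kappa\sigma$ of gradient descent, and Nesterov's method with its standard tuning does not attain it. For paths of Hölder–Zygmund regularity $0<p\le2$, the optimal exponent of $\kappa$ is $\max\{1/2,\ 2p/(2p+1),\ p/2\}$, with sharp logarithmic factors at $p=1/2$ and $p=3/2$. The upper bounds are attained by deterministic methods that know $p$ and the two curvature constants and use an anchor built from gradient memories. The lower bounds hold in infinite dimension for all randomized first-order methods.

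## 1. Introduction

### 1.1. Background and Motivation

Nesterov's method [2] reduces the error on an $L$-smooth, $\mu$-strongly convex function by a constant factor every $O(\sqrt\kappa)$ steps, where $\kappa=L/\mu$. It owes this speed to a memory of past gradients, which also causes overshoot. Izuchukwu, Obini, Yao and Zeng [1] divide that memory between a permanent anchor and a damped phase variable. For convex objectives, their flow keeps the rate $O(t^{-2})$ under the resulting restoring and damping forces.

For a fixed objective, Nesterov's complexity is already optimal, so such a mechanism cannot improve its order. We show that the mechanism gives a polynomial gain when the minimizer moves, and we determine the largest gain available to any first-order method.

Let $\mathcal H$ be a real Hilbert space. Let $\mathcal F_{\mu,L}$ be the class of $\mu$-strongly convex functions $\Phi$ with $L$-Lipschitz gradient and $\min\Phi=\Phi(0)=0$. The objective at time $k\geq0$ is
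$$
F_k(x)=\Phi(x-c_k),\qquad \Phi\in\mathcal F_{\mu,L},
$$
where both the shape $\Phi$ and the path $(c_k)$ are unknown.

At time $k$, a *first-order method* chooses $x_k$, receives $F_k(x_k)$ and $\nabla F_k(x_k)$, and reports an estimate $\hat c_k$. Its choices are arbitrary measurable functions of the answers received so far and of a random seed. Its *tracking error* is
$$
\mathbb E\,\limsup_{k\to\infty}\|\hat c_k-c_k\|.
$$

A path has *speed at most $\sigma$* if $\|c_k-c_{k-1}\|\le\sigma$ for all $k\geq1$. For $0<p\le2$, let $\mathcal P_p(\sigma)$ be the Hölder–Zygmund class of paths satisfying
$$
\|c_{k+h}-2c_k+c_{k-h}\|\le\sigma h^p\qquad(k\ge h\ge1).
$$
Paths of speed at most $\sigma$ belong to $\mathcal P_1(2\sigma)$, and $\mathcal P_2(\sigma)$ consists of the paths with acceleration at most $\sigma$.

In $\sqrt\kappa$ steps, a path in $\mathcal P_p(\sigma)$ departs from a straight line by $O(\kappa^{p/2}\sigma)$. A fully accelerated method would have a tracking error of this order. We prove that this order is attainable exactly when $p>3/2$.

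### 1.2. Main Contributions

Define $\rho_p(\kappa)$ by the following table. The last column is used to tune our method.

| Regularity | $\rho_p(\kappa)$ | Memory time $n_p(\kappa)$ |
|---|---|---|
| $0<p<1/2$ | $\kappa^{1/2}$ | $\kappa$ |
| $p=1/2$ | $(\kappa\log\kappa)^{1/2}$ | $\kappa/\log\kappa$ |
| $1/2<p<3/2$ | $\kappa^{2p/(2p+1)}$ | $\kappa^{2/(2p+1)}$ |
| $p=3/2$ | $(\kappa\log\kappa)^{3/4}$ | $(\kappa\log\kappa)^{1/2}$ |
| $3/2<p\le2$ | $\kappa^{p/2}$ | $\kappa^{1/2}$ |

The following results hold for all sufficiently large $\kappa$, with thresholds and constants depending only on $p$.

(i) We construct a deterministic method with tracking error $O(\rho_p(\kappa)\sigma)$ on $\mathcal P_p(\sigma)$, in any Hilbert space (Theorem 4.2). It uses $\mu$, $L$ and $p$, but not $\sigma$, and stores $O(\log\kappa)$ vectors. The bound also holds when the shape deforms slowly.

(ii) In $\ell^2$, every randomized first-order method has worst-case tracking error $\Omega(\rho_p(\kappa)\sigma)$ (Theorem 5.1). The hard shape and path do not depend on the random seed.

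(iii) For paths of speed at most $\sigma$, the optimal error in $\ell^2$ is $\Theta(\kappa^{2/3}\sigma)$. A single gradient memory attains it (Theorem 4.1).

(iv) For the same paths, Nesterov's method with its standard tuning has error $O(\kappa^{1/2}\sigma)$ on quadratic shapes, but error $\Omega(\kappa^{3/4}\sigma)$ on a piecewise quadratic shape (Proposition 4.1).

### 1.3. Organization

Section 2 constructs the methods and Section 3 compares them with earlier work. Section 4 proves the upper bounds, Section 5 proves the lower bounds, and Section 6 concludes. Two elementary lemmas are proved in the appendices.

## 2. Model Construction

Consider the flow of [1] without its nonlinear feedback. It has parameters $\lambda\ge2$, $\gamma\ge0$ and $1/2<a<1$. Write $w^0$ for its anchor and $w^1$ for its phase variable divided by $\lambda$. The flow becomes
$$
\frac t\lambda\dot x=w^0+w^1-x,\qquad
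\dot w^0=-(1-a)\frac t\lambda\nabla F(x),\qquad
\dot w^1=-\gamma w^1-(2a-1)\frac t\lambda\nabla F(x).
$$
Thus $x$ is restored toward the sum of a permanent and a fading gradient memory. The quadratic part of the Lyapunov functional in [1] is proportional to
$$
\frac{\|w^0-x^\star\|^2}{1-a}+\frac{\|w^1\|^2}{2a-1}.
$$
There the fading memory is compared with zero. When the minimizer moves, a fading memory can instead be compared with one frequency band of the motion. Our construction uses one memory for each band.

Fix a *memory time* $n$ and a *restoring time* $\tau$ with
$$
n\ge\max\{2,\sqrt\kappa\},\qquad \tau=\kappa/n\le n .
$$
Given an anchor $z_k$ and a velocity estimate $b_k$, set
$$
\begin{aligned}
x_k&=\frac{z_k+\tau x_{k-1}^+}{1+\tau},& g_k&=\nabla F_k(x_k),\\
x_k^+&=x_k-\frac{g_k}L,& d_k&=\frac{g_k/\mu+z_k-x_k-\tau b_k}{n+1}.
\end{aligned}
\tag{2.1}
$$
The *single-memory method* completes (2.1) with
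$$
b_k=0,\qquad z_{k+1}=z_k-\tfrac12d_k. \tag{2.2}
$$

For the *multi-memory method*, take $n=2^J$ and $\varepsilon=1/(50n)$. For $1\le j\le J$, define
$$
s_j=2^{j(p-1/2)}\bigl(1+\tau2^{-j}\bigr),\qquad
\Sigma=\sum_{j=1}^Js_j,\qquad m_j=\frac{s_j}{2\Sigma},
$$
and put $m_0=1/2$. The method completes (2.1) with $z_k=\sum_{j=0}^Jw_k^j$ and
$$
\begin{aligned}
w_{k+1}^j&=(1-2^{-j})(w_k^j-m_jd_k),\qquad 1\le j\le J,\\
b_{k+1}&=b_k-\varepsilon m_0d_k,\\
w_{k+1}^0&=w_k^0-m_0d_k+b_{k+1}.
\end{aligned}
\tag{2.3}
$$
Both methods start from arbitrary initial values and report $\hat c_k=x_k$.

## 3. Relations with Existing Optimization Dynamics

Time-varying optimization is surveyed in [4]. The closest earlier work is that of Madden, Becker and Dall'Anese [3], who consider minimizers of speed at most $\sigma$ and allow the shape to change freely. They show that online gradient descent has error of order $\kappa\sigma$. They obtain a lower bound of order $\sqrt\kappa\,\sigma$ from a moving version of Nesterov's worst quadratic, and they attain it by repeatedly evaluating an outdated objective. Theorem 5.1 shows that this order is unattainable when only the current objective can be evaluated, even if the shape never changes.

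Sahu, Hogan and Wells [6] prove lower bounds for stochastic gradient descent with constant momentum under drift. Our lower bound uses exact answers and covers every method. Internal-model methods [7] exploit a known generator of the motion. The variable $b_k$ plays that role for uniform motion.

Step (2.1) is a form of Nesterov's coupling of a gradient step with an accumulated gradient [2, 14]. Weakening the momentum to limit error accumulation is the idea behind the intermediate methods of Devolder, Glineur and Nesterov [5]. Several momentum buffers are used in [9, 10], and multiresolution decompositions of a moving comparator are used in online learning [8].

Our lower bound borrows the moving chain of [3], the robust chains of [11, 12], and the smoothing of piecewise linear functions used in [13]. The new ingredient is Lemma 5.1, which constructs one convex function that conceals any sufficiently steep travelling profile.

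The table summarizes the case of speed at most $\sigma$.

| Method or bound | Setting | Order of the error |
|---|---|---|
| Gradient descent [3] | current objective | $\kappa\sigma$ |
| Long-step method [3] | outdated objectives available | $\kappa^{1/2}\sigma$ |
| Nesterov's method (Proposition 4.1) | current objective, fixed shape | at least $\kappa^{3/4}\sigma$ |
| Optimal method (Theorems 4.1, 5.1) | current objective, fixed shape | $\kappa^{2/3}\sigma$ |

## 4. Tracking and Restoring-Damping Effects

In Subsections 4.1–4.3 we allow the shape to deform:
$$
F_k(x)=\Phi_k(x-c_k),\qquad \Phi_k\in\mathcal F_{\mu,L},\qquad
\Phi_k\le\Bigl(1+\frac1{2\tau}\Bigr)\Phi_{k-1}. \tag{4.1}
$$
Put $\alpha=1/(\mu n)=\tau/L$ and
$$
v_k=c_k-c_{k-1},\quad y_k=x_k-c_k,\quad y_k^+=x_k^+-c_k,\quad
e_k=z_k-c_k-\tau v_k,\quad f_k=\alpha\Phi_k(y_k^+).
$$

### 4.1. Lyapunov Estimate

**Lemma 4.1.** *Assume (2.1) and (4.1), and let $k\ge1$. Let $e_k=\sum_je^j$ be any finite decomposition, and let $m_j>0$ have sum one. Put $\tilde e^j=e^j-m_jd_k$ and $\tilde e=e_k-d_k$. Then*
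$$
\sum_j\frac{\|\tilde e^j\|^2}{m_j}+\frac{\|\tilde e\|^2}{2n}+(2\tau+2)f_k
\le\sum_j\frac{\|e^j\|^2}{m_j}+(2\tau+1)f_{k-1}+\frac{2\tau^2}n\|v_k-b_k\|^2. \tag{4.2}
$$
*Moreover, $\limsup_k\|y_k\|\le\limsup_k\|e_k\|$.*

*Proof.* The definition of $x_k$ gives
$$
e_k=y_k+\tau(y_k-y_{k-1}^+). \tag{4.3}
$$
A gradient step of size $1/L$ does not increase the distance to the minimizer. Hence $(1+\tau)\|y_k\|\le\|e_k\|+\tau\|y_{k-1}\|$, which proves the last assertion.

Let $\xi=\tau(v_k-b_k)$. The definition of $d_k$ can be written as $d_k=\alpha g_k+(\tilde e-y_k+\xi)/n$. Therefore
$$
\begin{aligned}
\sum_j\frac{\|\tilde e^j\|^2-\|e^j\|^2}{m_j}
&=-2\langle d_k,\tilde e\rangle-\|d_k\|^2\\
&=-2\alpha\langle g_k,e_k\rangle+2\alpha\langle g_k,d_k\rangle-\|d_k\|^2-\tfrac2n\langle\tilde e-y_k+\xi,\tilde e\rangle\\
&\le-2\alpha\langle g_k,e_k\rangle+\alpha^2\|g_k\|^2+\tfrac1n\bigl(\|y_k\|^2-\tfrac12\|\tilde e\|^2+2\|\xi\|^2\bigr).
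\end{aligned}
$$
Strong convexity, convexity and smoothness give, respectively,
$$
\begin{aligned}
\langle g_k,y_k\rangle&\ge\Phi_k(y_k)+\tfrac\mu2\|y_k\|^2,\\
\langle g_k,y_k-y_{k-1}^+\rangle&\ge\Phi_k(y_k)-\Phi_k(y_{k-1}^+),\\
\Phi_k(y_k)&\ge\Phi_k(y_k^+)+\tfrac1{2L}\|g_k\|^2.
\end{aligned}
$$
Combining these with (4.1) and (4.3), we obtain
$$
2\alpha\langle g_k,e_k\rangle\ge(2\tau+2)f_k-(2\tau+1)f_{k-1}+\tfrac1n\|y_k\|^2+\alpha^2\|g_k\|^2 .
$$
Substitution proves (4.2). ∎

### 4.2. Paths of Bounded Speed

**Theorem 4.1.** *Let $\kappa\ge3$, $n=\kappa^{2/3}$ and $\tau=\kappa^{1/3}$. Assume (4.1), and let the path have speed at most $\sigma$. Then the method (2.1)–(2.2) satisfies*
$$
\limsup_{k\to\infty}\|x_k-c_k\|\le16\,\kappa^{2/3}\sigma .
$$

*Proof.* Apply Lemma 4.1 with $e^0=z_k-c_k$, $e^1=-\tau v_k$ and $m_0=m_1=1/2$. Then $\tilde e^0=z_{k+1}-c_k$. Since $\tilde e^0=\tilde e-\tilde e^1$, the Cauchy–Schwarz inequality gives
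$$
\|\tilde e^0\|^2\le3n\Bigl(2\|\tilde e^1\|^2+\frac{\|\tilde e\|^2}{2n}\Bigr).
$$
With $E_k=2\|z_k-c_k\|^2+(2\tau+1)f_{k-1}$, estimate (4.2) yields
$$
\Bigl(2+\frac1{3n}\Bigr)\|\tilde e^0\|^2+(2\tau+2)f_k\le E_k+3\tau^2\sigma^2 .
$$

Put $\theta=1/(13n)$. We have $2(1+\theta)^2\le2+1/(3n)$ and $(1+\theta)(2\tau+1)\le2\tau+2$. Young's inequality gives
$$
\|z_{k+1}-c_{k+1}\|^2\le(1+\theta)\bigl(\|\tilde e^0\|^2+\sigma^2/\theta\bigr).
$$
It follows that
$$
(1+\theta)E_{k+1}\le E_k+(3\tau^2+29n)\sigma^2 .
$$
As $\tau^2=n$, we get $\limsup E_k\le416n^2\sigma^2$. Hence $\limsup\|e_k\|\le(\sqrt{208}\,n+\tau)\sigma\le16n\sigma$, and Lemma 4.1 completes the proof. ∎

### 4.3. Paths of General Regularity

We first split the path into frequency bands. Write $\Delta^2c_k=c_{k+1}-2c_k+c_{k-1}$.

**Lemma 4.2.** *Let $c\in\mathcal P_p(\sigma)$ with $0<p\le2$, and let $n=2^J\ge2$. There is a decomposition $c_k=\sum_{j=0}^Jc_k^j$, valid for $k\ge n-1$, with the following properties for $k\ge n$. First, $\|\Delta^2c_k^0\|\le\sigma n^{p-2}$. Second, for $1\le j\le J$ and $h=2^j$,*
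$$
\|c_k^j\|\le\sigma h^p,\qquad
\|c_k^j-c_{k-1}^j\|\le5\sigma h^{p-1},\qquad
\|\Delta^2c_k^j\|\le5\sigma h^{p-2}.
$$

Appendix A contains the proof.

**Theorem 4.2.** *Let $0<p\le2$ and $n=2^J\ge\max\{2,\sqrt\kappa\}$. Assume (4.1) and $c\in\mathcal P_p(\sigma)$. The method (2.1), (2.3) satisfies*
$$
\limsup_{k\to\infty}\|x_k-c_k\|\le
C\sigma\Bigl(\sqrt n\sum_{j=1}^J2^{j(p-1/2)}+\frac\kappa{\sqrt n}\sum_{j=1}^J2^{j(p-3/2)}\Bigr) \tag{4.4}
$$
*with an absolute constant $C$. If $\kappa$ is sufficiently large and $n$ is the smallest power of two not below $n_p(\kappa)$, the right-hand side is at most $C_p\,\rho_p(\kappa)\sigma$.*

*Proof.* For $k\ge n$, define
$$
v_k^j=c_k^j-c_{k-1}^j,\qquad u_k^j=c_k^j+\tau v_k^j,\qquad
e_k^j=w_k^j-u_k^j,\qquad q_k=\frac{b_k-v_k^0}\varepsilon-e_k^0 .
$$
Then $e_k=\sum_je_k^j$. We use the Lyapunov functional
$$
E_k=\sum_{j=0}^J\frac{\|e_k^j\|^2}{m_j}+2\|q_k\|^2+(2\tau+1)f_{k-1}.
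$$
Fix $k$, use the notation of Lemma 4.1, and put $W=\sum_{j=1}^J\|\tilde e^j\|^2/m_j$. Below, $C$ denotes absolute constants.

*Step 1: the gradient update.* We have $v_k-b_k=\sum_{j\ge1}v_k^j-\varepsilon(q_k+e_k^0)$. Lemma 4.2 and the definition of $E_k$ give
$$
\tau\sum_{j\ge1}\|v_k^j\|\le5\sigma\sqrt n\,\Sigma,\qquad \|q_k+e_k^0\|^2\le E_k .
$$
Since $4\tau^2\varepsilon^2/n\le\varepsilon/2$, estimate (4.2) implies
$$
E':=W+2\|\tilde e^0\|^2+\frac{\|\tilde e\|^2}{2n}+2\|q_k\|^2+(2\tau+2)f_k
\le\Bigl(1+\frac\varepsilon2\Bigr)E_k+100\sigma^2\Sigma^2. \tag{4.5}
$$

*Step 2: the fading memories.* Let $j\ge1$ and $h=2^j$. Then
$$
e_{k+1}^j=(1-1/h)\tilde e^j-r^j,\qquad
r^j=v_{k+1}^j+\tau\Delta^2c_k^j+u_k^j/h .
$$
Lemma 4.2 gives $\|r^j\|\le10\sigma s_j/\sqrt h$. By convexity of the squared norm,
$$
\|e_{k+1}^j\|^2\le(1-1/h)\|\tilde e^j\|^2+h\|r^j\|^2 .
$$
Dividing by $m_j$ and summing, we obtain
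$$
\sum_{j=1}^J\frac{\|e_{k+1}^j\|^2}{m_j}\le\Bigl(1-\frac1n\Bigr)W+200\sigma^2\Sigma^2. \tag{4.6}
$$

*Step 3: the permanent memory.* Put $\beta=b_{k+1}-v_k^0$, so that $\beta=\varepsilon(q_k+\tilde e^0)$. From (2.3),
$$
e_{k+1}^0=\tilde e^0+\beta-(1+\tau)\Delta^2c_k^0,\qquad
q_{k+1}=q_k-\beta-(\varepsilon^{-1}-1-\tau)\Delta^2c_k^0 .
$$
Expanding the squares gives
$$
\|\tilde e^0+\beta\|^2+\|q_k-\beta\|^2
\le(1+2\varepsilon+4\varepsilon^2)\|\tilde e^0\|^2+(1-2\varepsilon+4\varepsilon^2)\|q_k\|^2 .
$$
Because $1+\tau\le1/\varepsilon$, the two terms containing $\Delta^2c_k^0$ have total squared norm at most $\varepsilon^{-2}\sigma^2n^{2p-4}$. Apply Young's inequality with parameter $\varepsilon/2$. Since $\varepsilon\le1/100$ and $n^{2p-1}\le s_J^2\le\Sigma^2$, this gives
$$
\|e_{k+1}^0\|^2+\|q_{k+1}\|^2\le(1+3\varepsilon)\|\tilde e^0\|^2+(1-\varepsilon)\|q_k\|^2+C\sigma^2\Sigma^2. \tag{4.7}
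$$

*Step 4: contraction.* Since $\sum_{j\ge1}m_j=1/2$, we have $\|\sum_{j\ge1}\tilde e^j\|^2\le W/2$. Thus $\|\tilde e^0\|^2\le2\|\tilde e\|^2+W$. Together with (4.6) and (4.7), this yields
$$
\begin{aligned}
E_{k+1}\le{}&\Bigl(1-\frac1n+8\varepsilon\Bigr)W+2(1-\varepsilon)\bigl(\|\tilde e^0\|^2+\|q_k\|^2\bigr)\\
&+16\varepsilon\|\tilde e\|^2+(2\tau+1)f_k+C\sigma^2\Sigma^2 .
\end{aligned}
$$
As $\varepsilon=1/(50n)$ and $\tau\le n$, each coefficient is at most $1-\varepsilon$ times the corresponding coefficient in $E'$. By (4.5),
$$
E_{k+1}\le(1-\varepsilon/2)E_k+C\sigma^2\Sigma^2 .
$$
Hence $\limsup\|e_k\|^2\le\limsup E_k\le Cn\sigma^2\Sigma^2$, and Lemma 4.1 gives (4.4).

In the five ranges of $p$, the bracket in (4.4) has order
$$
\sqrt n+\frac\kappa{\sqrt n},\qquad
\sqrt n\log n+\frac\kappa{\sqrt n},\qquad
n^p+\frac\kappa{\sqrt n},\qquad
n^{3/2}+\frac{\kappa\log n}{\sqrt n},\qquad
n^p+\kappa n^{p-2},
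$$
respectively. Substituting $n\asymp n_p(\kappa)$ proves the last assertion. ∎

### 4.4. Comparison with Nesterov's Tuning

For $\kappa>1$, put $s=\kappa^{-1/2}$. Nesterov's method, started with $x_0=x_{-1}^+$, is
$$
x_k^+=x_k-\tfrac1L\nabla F_k(x_k),\qquad
x_{k+1}=x_k^++\tfrac{1-s}{1+s}(x_k^+-x_{k-1}^+).
$$

**Proposition 4.1.** *Consider fixed shapes and paths of speed at most $\sigma$.*

*(i) If $\Phi\in\mathcal F_{\mu,L}$ is quadratic, then $\limsup\|x_k^+-c_k\|\le3\sqrt\kappa\,\sigma$.*

*(ii) In $\ell^2$, with $x_0=0$, some $\Phi\in\mathcal F_{\mu,L}$ and some path give $\liminf\|x_k^+-c_k\|\ge(\kappa^{3/4}/4-1)\sigma$.*

*Proof.* (i) For a fixed objective $F$, the estimate in [2, Section 2.2] is
$$
F(x_{m-1}^+)-F^\star\le(1-s)^m\bigl(F(x_0)-F^\star+\tfrac\mu2\|x_0-x^\star\|^2\bigr).
$$
On the scalar function $\lambda x^2/2$ with $\lambda\in[\mu,L]$, we have $x_{m-1}^+=R_m(\lambda)x_0$ for a polynomial $R_m$. The estimate gives $|R_m(\lambda)|\le\sqrt2(1-s)^{m/2}$. If $\Phi$ has Hessian $M$, superposition gives
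$$
x_k^+-c_k=R_{k+1}(M)(x_0-c_0)-\sum_{i=1}^kR_{k-i+1}(M)v_i .
$$
Summing the geometric series proves (i).

(ii) Let $(\mathbf e_l)_{l\ge0}$ be an orthonormal basis, and take
$$
\Phi(y)=\frac\mu2\|y\|^2+\frac{L-\mu}2\sum_l\max\{0,\langle y,\mathbf e_l\rangle\}^2,\qquad
c_k=-\frac\sigma{\sqrt2}\mathbf e_k .
$$
Coordinate $l$ stays at zero until time $l$. The numbers $t_m=\langle x_{l+m-1}^+,\mathbf e_l\rangle$ satisfy $t_0=0$ and $t_1=-\sigma/\sqrt2$. As long as the later queries have negative $l$-th coordinate,
$$
t_{m+1}=(1-s^2)\langle x_{l+m},\mathbf e_l\rangle=2(1-s)t_m-(1-s)^2t_{m-1}.
$$
By induction this sign persists, and $t_m=-\sigma m(1-s)^{m-1}/\sqrt2$. Therefore
$$
\lim_k\|x_k^+\|^2=\frac{\sigma^2}2\sum_{m\ge1}m^2(1-s)^{2m-2}\ge\frac{\sigma^2}{16s^3}.
$$
Since $\|c_k\|\le\sigma$, assertion (ii) follows. ∎

In this example, each step excites a new direction of curvature $L$, and momentum then carries the iterate into a region of curvature $\mu$. Theorem 4.1 limits these excursions by shortening the restoring time from $\kappa^{1/2}$ to $\kappa^{1/3}$.

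## 5. Lower Bounds and Optimality

Throughout this section, $\mathcal H=\ell^2$ and $\kappa>1$.

### 5.1. A Moving Chain

Call a finitely supported sequence $(\varphi_m)_{m\in\mathbb Z}$ an *admissible profile* if it is nonincreasing on $m\ge0$, has $\varphi_1>0$, and satisfies
$$
\kappa\,(\varphi_0-\varphi_1)(\varphi_0-\varphi_h)\ge4\sum_{m=0}^h\varphi_m^2\qquad(h\ge1). \tag{5.1}
$$
Given an orthonormal sequence $(\mathbf e_l)_{l\ge0}$, write $x^{(l)}=\langle x,\mathbf e_l\rangle$ and $|x|_k=\sum_{l\ge k}|x^{(l)}|$. Let $Q_k$ be the orthogonal projection onto the closed span of $\{\mathbf e_l:l\ge k\}$. The profile travels along the path
$$
c_k=-\sum_{l\ge0}\varphi_{l-k}\,\mathbf e_l. \tag{5.2}
$$
The next lemma constructs a shape whose answer at time $k$ conceals $Q_{k+1}c_k$.

**Lemma 5.1.** *For every admissible profile there are $\delta>0$ and differentiable functions $H_k:\mathbb R^{k+1}\to\mathbb R$ with the following property. For every orthonormal sequence there is $\Phi\in\mathcal F_{\mu,L}$ such that, for each $k\geq0$, the functions*
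$$
x\mapsto\Phi(x-c_k)\qquad\text{and}\qquad
x\mapsto\frac\mu2\|x\|^2+H_k(x^{(0)},\dots,x^{(k)}) \tag{5.3}
$$
*have the same value and gradient at every $x$ with $|x|_k\le\delta$.*

*Proof.* Put
$$
\Lambda=L-\mu,\qquad D=\varphi_0-\varphi_1,\qquad
G=\tfrac12LD-\mu\varphi_0,\qquad\eta=\tfrac14\mu\varphi_0^2 .
$$
Condition (5.1) with $h=1$ gives $\kappa D\ge4\varphi_0$, so $G>0$. Define
$$
\zeta^k=G\mathbf e_k-\mu\sum_{m\ge1}\varphi_m\mathbf e_{k+m},\qquad
\pi^k=\frac L\Lambda\Bigl[\Bigl(\varphi_0-\frac D2\Bigr)\mathbf e_k+\sum_{m\ge1}\varphi_m\mathbf e_{k+m}\Bigr].
$$
These vectors satisfy
$$
\pi^k+\zeta^k/\Lambda=-Q_kc_k. \tag{5.4}
$$

*Step 1: a separation inequality.* We claim that
$$
\langle\zeta^k-\zeta,\ \pi^k-Q_k\pi\rangle\ge2\eta \tag{5.5}
$$
for all $\zeta\in\{0,\zeta^0,\dots,\zeta^{k-1}\}$ and $\pi\in\{0,\pi^0,\dots,\pi^{k-1}\}$.

Write $\zeta=\zeta^{k-i}$ and $\pi=\pi^{k-h}$. The zero vectors correspond to taking $i$ or $h$ beyond the support of $\varphi$ in the following formula. The left-hand side of (5.5) equals
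$$
\frac L\Lambda\Bigl[(G+\mu\varphi_i)\Bigl(\varphi_0-\frac D2-\varphi_h\Bigr)
-\mu\sum_{m\ge1}(\varphi_m-\varphi_{m+i})(\varphi_m-\varphi_{m+h})\Bigr].
$$
The first product is at least $G(\varphi_0-\varphi_h)/2$. The sum is at most
$$
\sum_{m\ge1}(\varphi_m^2-\varphi_{m+h}^2)=\sum_{m=1}^h\varphi_m^2 .
$$
By (5.1), the bracket is therefore at least
$$
\mu\Bigl[\frac{\kappa D}4(\varphi_0-\varphi_h)-\frac{\varphi_0^2}2-\sum_{m=1}^h\varphi_m^2\Bigr]\ge\frac{\mu\varphi_0^2}2 .
$$
This proves (5.5).

*Step 2: a convex function.* Starting from $P_{-1}=0$, define continuous convex functions
$$
A_k(y)=P_{k-1}(y-Q_ky+\pi^k)+\eta+\langle\zeta^k,y-\pi^k\rangle,\qquad
P_k=\max\{P_{k-1},A_k\},
$$
and let $P=\sup_kP_k$. Each $A_k$ is the sum of $\langle\zeta^k,y\rangle$ and a function of $y^{(0)},\dots,y^{(k-1)}$.

Suppose that $Q_ky=Q_k\pi$ for some $\pi\in\{0,\pi^0,\dots,\pi^{k-1}\}$. The functions $A_0,\dots,A_{k-1}$ are affine along the range of $Q_k$, so
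$$
P_{k-1}(y-Q_ky+\pi^k)-P_{k-1}(y)\le\max_{\zeta\in\{0,\zeta^0,\dots,\zeta^{k-1}\}}\langle\zeta,\pi^k-Q_k\pi\rangle .
$$
By (5.5),
$$
A_k(y)\le P_{k-1}(y)-\eta. \tag{5.6}
$$
Taking $y=0$ shows that $P(0)=0$. Thus $P$ is proper, lower semicontinuous, convex and nonnegative.

Now let $Q_ky=\pi^k$. Then $A_k(y)=P_{k-1}(y)+\eta$, and (5.6) applies at every later index. Hence $A_k(y)$ exceeds zero and every other $A_i(y)$ by at least $\eta$.

With $B=G+\mu\varphi_0$, induction gives $|A_i(y)-A_i(y')|\le B|y-y'|_0$ for all $i$. Put $\delta=\eta/(2B)$. It follows that
$$
P(y)=A_k(y)\qquad\text{whenever }|y-\pi^k|_k\le\delta. \tag{5.7}
$$

*Step 3: smoothing.* For a proper, lower semicontinuous, convex function $A$, its Moreau envelope
$$
\widetilde A(y)=\min_w\Bigl\{A(w)+\frac\Lambda2\|y-w\|^2\Bigr\}
$$
is convex and has a $\Lambda$-Lipschitz gradient [15, Chapter 12]. Consequently $\Phi=\frac\mu2\|\cdot\|^2+\widetilde P$ belongs to $\mathcal F_{\mu,L}$.

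Let $|x|_k\le\delta$ and $y=x-c_k$. By (5.4), the minimizer $w$ defining $\widetilde A_k(y)$ satisfies
$$
Q_kw=Q_ky-\zeta^k/\Lambda=\pi^k+Q_kx .
$$
By (5.7), $P(w)=A_k(w)$. Since $\widetilde P\ge\widetilde A_k$ everywhere, the two envelopes have the same value at $y$, and hence the same gradient.

Finally, the function
$$
\frac\mu2\|x-c_k\|^2+\widetilde A_k(x-c_k)-\frac\mu2\|x\|^2
$$
is the sum of $\langle\zeta^k-\mu c_k,x\rangle$ and a function of $x^{(0)},\dots,x^{(k-1)}$. We have $Q_{k+1}(\zeta^k-\mu c_k)=0$, so it has the form $H_k(x^{(0)},\dots,x^{(k)})$. In coordinates the construction involves only $\varphi$, $\mu$ and $L$. Thus $H_k$ does not depend on the orthonormal sequence. ∎

### 5.2. The Optimal Tracking Error

**Lemma 5.2.** *Let $0<p\le2$. There are $a_p>0$ and $\kappa_p$ such that, for all $\kappa\ge\kappa_p$ and $\sigma>0$, some admissible profile satisfies*
$$
\Bigl(\sum_{m\ge1}\varphi_m^2\Bigr)^{1/2}\ge a_p\,\rho_p(\kappa)\sigma
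$$
*and generates a path (5.2) in $\mathcal P_p(\sigma)$. For $p=1$, this path also has speed at most $\sigma$.*

Appendix B contains the proof.

**Theorem 5.1.** *Let $0<p\le2$, $\kappa\ge\kappa_p$ and $\sigma>0$. For every randomized first-order method on $\ell^2$, there are a nonrandom $\Phi\in\mathcal F_{\mu,L}$ and a nonrandom $c\in\mathcal P_p(\sigma)$ such that, with probability at least $1/2$,*
$$
\|\hat c_k-c_k\|\ge\tfrac12a_p\,\rho_p(\kappa)\sigma\qquad\text{for all }k\ge0 .
$$
*For $p=1$, the path has speed at most $\sigma$.*

*Proof.* Take the profile of Lemma 5.2 and put $R=(\sum_{m\ge1}\varphi_m^2)^{1/2}$. Take $\delta$ and $H_k$ from Lemma 5.1, reducing $\delta$ if necessary so that $\delta\le R/2$.

Consider the *ideal run*, in which the query at time $k$ is answered using the second function in (5.3). In this run, the random vectors
$$
x_0,\dots,x_l,\ \hat c_0,\dots,\hat c_{l-1}
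$$
depend only on the seed and on $\mathbf e_0,\dots,\mathbf e_{l-1}$. Their coordinates in a fixed orthonormal basis tend to zero almost surely. We can therefore choose $\mathbf e_l$ inductively, as an unused basis vector, so that all of these vectors satisfy
$$
|\langle\,\cdot\,,\mathbf e_l\rangle|\le\delta2^{-l-1}
$$
except on an event of probability at most $2^{-l-2}$.

With probability at least $1/2$, we then have $|x_k|_k\le\delta$ and $|\hat c_k|_{k+1}\le\delta$ for all $k$. On this event, Lemma 5.1 and induction show that the ideal run coincides with the actual run on $\Phi(\cdot-c_k)$. Moreover,
$$
\|\hat c_k-c_k\|\ge\|Q_{k+1}c_k\|-\|Q_{k+1}\hat c_k\|\ge R-\delta\ge R/2 .
$$
This proves the theorem. ∎

Theorems 4.1, 4.2 and 5.1 together give our main result.

**Corollary 5.1 (Optimal tracking error).** *Let $\mathcal H=\ell^2$ and $0<p\le2$, and let $\kappa$ be sufficiently large in terms of $p$. The minimax tracking error of first-order methods over $\mathcal F_{\mu,L}\times\mathcal P_p(\sigma)$ is $\Theta(\rho_p(\kappa)\sigma)$, with constants depending only on $p$. Over paths of speed at most $\sigma$, it is $\Theta(\kappa^{2/3}\sigma)$. Both statements hold for deterministic and for randomized methods.*

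## 6. Conclusion

We determined the dimension-free tracking error of first-order methods for a translating smooth, strongly convex objective. For $3/2<p\le2$, Nesterov's time scale $\sqrt\kappa$ is optimal. For $1/2<p<3/2$, an optimal method restores the iterate to its anchor more quickly and updates the anchor more slowly. For $p<1/2$, a restoring time of order one is optimal. In each case the optimum is attained by a sum of permanent and fading gradient memories, the structure underlying the flow of [1].

We have not determined the optimal error in a fixed finite dimension, for $p>2$, or for shapes that deform faster than (4.1) allows. It is also open whether one method can attain these bounds without knowing $p$ and $\mu$.

## Appendix A. Proof of Lemma 4.2

For $1\le h\le n$ and $k\ge n-1$, define
$$
(S_hc)_k=\frac1{h^2}\sum_{i,i'=0}^{h-1}c_{k+i-i'} .
$$
Then $S_1c=c$. Pairing $(i,i')$ with $(i',i)$ gives $\|(S_hc)_k-c_k\|\le\sigma h^p/2$. For $k\ge n$, telescoping gives
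$$
\Delta^2(S_hc)_k=h^{-2}(c_{k+h}-2c_k+c_{k-h}),
$$
whose norm is at most $\sigma h^{p-2}$.

Put $c^0=S_nc$, and put $c^j=S_{h/2}c-S_hc$ for $h=2^j$ with $1\le j\le J$. The bounds on $c^j$, $\Delta^2c^j$ and $\Delta^2c^0$ follow, and the first of them also holds at $k=n-1$. Finally,
$$
h(c_k^j-c_{k-1}^j)=c_{k-1+h}^j-c_{k-1}^j-\sum_{i=1}^{h-1}(h-i)\Delta^2c_{k-1+i}^j .
$$
The right-hand side has norm at most $(2+5/2)\sigma h^p$, which gives the remaining bound. ∎

## Appendix B. Proof of Lemma 5.2

Let $\chi(t)=(1-t)^2$ on $[0,1]$, let $\chi(t)=(1+t)^2(1-4t)$ on $[-1,0]$, and let $\chi=0$ elsewhere. This function has a Lipschitz derivative. For $N=2^K\ge2$, define
$$
\varphi_m=\sum_{r\in\mathcal R}r^{p-1/2}\chi(m/r),\qquad
\mathcal R=\begin{cases}\{1,2,4,\dots,N\},&p\in\{1/2,3/2\},\\ \{1,N\},&\text{otherwise.}\end{cases}
$$

*Regularity and size.* The second difference at lag $h$ of the sequence $\chi(\cdot/r)$ has $\ell^2(\mathbb Z)$-norm at most $C\sqrt r\min\{1,h/r\}^2$. Hence the path (5.2) satisfies
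$$
\|c_{k+h}-2c_k+c_{k-h}\|\le C\sum_{r\in\mathcal R}r^p\min\{1,h/r\}^2\le C'h^p .
$$
The first difference at lag one of $\chi(\cdot/r)$ has norm at most $C/\sqrt r$. For $p=1$, the speed is therefore bounded by an absolute constant. Since $\chi\ge1/4$ on $[0,1/2]$,
$$
\sum_{m\ge1}\varphi_m^2\ge N^{2p}/32 .
$$
Condition (5.1) is homogeneous, so we may multiply $\varphi$ by a small constant times $\sigma$. It remains to verify (5.1) for some $N$ with $N^p\asymp\rho_p(\kappa)$.

On $m\ge0$, the profile is convex and nonincreasing, and it vanishes for $m\ge N$. It also satisfies $\varphi_1>0$ and
$$
\varphi_0-\varphi_1\ge\sum_{r\in\mathcal R}r^{p-3/2}\ge1 .
$$

*Case $p<1/2$.* Here $\sum_{m\ge0}\varphi_m^2\le(1+N^p)^2\le4N^{2p}$. Thus (5.1) holds if $16N^{2p}\le\kappa$. Take the largest such power of two.

*Case $p=1/2$.* Take the largest power of two $N\le\kappa\log_2\kappa/200$. For large $\kappa$, we have $K\ge\frac12\log_2\kappa$.

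If $h\ge\sqrt N$, every $r\le\sqrt N$ contributes one to $\varphi_0-\varphi_h$, so $\varphi_0-\varphi_h\ge K/2$. Also,
$$
\sum_{m\ge0}\varphi_m^2\le\Bigl(\sum_{j=0}^K2^{j/2}\Bigr)^2\le12N .
$$
Thus (5.1) follows from $\kappa K\ge96N$. If $h<\sqrt N$, the right-hand side of (5.1) is at most $8\sqrt N(K+1)^2$, which is below $\kappa$ for large $\kappa$.

*Case $p>1/2$.* Convexity and monotonicity give
$$
\varphi_0-\varphi_h\ge\varphi_0\min\{1,h/N\},\qquad
\sum_{m=0}^h\varphi_m^2\le2N\varphi_0^2\min\{1,h/N\}.
$$
Since $\varphi_0\le2N^{p-1/2}$, condition (5.1) follows from
$$
\kappa\sum_{r\in\mathcal R}r^{p-3/2}\ge16N^{p+1/2}.
$$
The sum is at least $1$ for $p<3/2$, equals $K+1$ for $p=3/2$, and is at least $N^{p-3/2}$ for $p>3/2$. For large $\kappa$, we may therefore take $N$ to be the largest power of two not exceeding
$$
(\kappa/16)^{2/(2p+1)},\qquad \tfrac18\sqrt{\kappa\log_2\kappa},\qquad \tfrac14\sqrt\kappa,
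$$
respectively. In every case, $N^p\asymp\rho_p(\kappa)$. ∎
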